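# The Price of Acyclicity in Discrete-Time Hawkes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much predictive power is lost when binary time series with feedback are modeled by a directed acyclic graph (DAG) with self-loops. The *price of acyclicity* is the population gain of the true model over the best model with self-loops only, divided by the same gain for the best DAG model of equal memory depth. On $n$ nodes it is at most $n$. Let $\rho$ be the largest $\ell_1$ norm of a node's incoming weights times the maximal slope of the link. For stationary networks with a smooth link of positive slope, firing probabilities bounded away from zero and one, and $\rho\le\rho_0<1$, we bound the price independently of $n$ and of the memory depth. The condition on $\rho$ is automatic for the linear link. For the sigmoid link the threshold is sharp: under $\rho\le1+\varepsilon$, the supremum of the price over all networks and memory depths is exactly $n$. With unrestricted weights and $n$ even, one lag already gives a price above $n/2$. Both constructions use inhibiting edges.

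**Keywords:** Causal structural learning; Directed acyclic graph; Directed information; Lower bound.

## 1 Introduction

Models that monitor hospital patients must both predict well and be readable by clinicians. With this aim, Wei, Xie, Josef and Kamaleswaran [1] fit a generalized linear model, the *discrete-time Hawkes network*, and penalize directed cycles other than self-loops. On their sepsis data, the acyclic fit predicts nearly as well as the unconstrained one. Their theory covers only the unpenalized estimator, and they leave guarantees for the acyclic fit open.

When the true dynamics contain feedback, every such guarantee faces a limit that no estimator or sample size can remove: the best DAG model may itself be poor. If the contributions of the edges were additive, any order of the nodes or its reverse would keep half of their total. They are not additive, because parents can be informative together and nearly useless apart.

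In this work we determine when a constant fraction of the gain survives. It does whenever the interaction strength $\rho$ is bounded below one, with no sparsity or eigenvalue assumption, and one of two explicit orders achieves this (Theorem 1). For the sigmoid link and any bound on $\rho$ above one, the best DAG can keep a fraction arbitrarily close to $1/n$, which is what serving a single node achieves (Theorem 2). A second construction needs only one lag (Theorem 3).

### 1.1 Motivating example

Let a hub emit fair bits, and let each of $m$ children fire with probability $1/4+y_{\mathrm{hub},t-1}/2$. The quantity
$$\frac1m\sum_{j\text{ child}}y_{j,t-1}-\frac12y_{\mathrm{hub},t-2}$$
has variance $3/(16m)$, although each of its two terms has variance at least $1/16$. Thus the design covariance can have an eigenvalue of order $1/n$ even when $\rho=1/2$.

Now let another node read this quantity. An order that puts that node between the hub and the children cuts its input into two parts, each far larger than the whole. We must find an order that avoids such cuts in aggregate, however the cancellations are nested.

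### 1.2 Literature

#### 1.2.1 Causal structural learning

The closest works are [1] and its companion [2], which build on the variational inequality (VI) estimator of [3]. Acyclic subgraph heuristics are used for DAG learning in [4]. The factor two for additive scores is classical [5].

For non-additive scores and in-degree $\Delta$, a random order keeps a fraction $1/(\Delta+1)$ in expectation; see [6] for degree-dependent approximation guarantees. Das and Kempe [7] control non-additivity in regression through the smallest eigenvalue of the design. Both approaches degrade with $n$ in our setting. We know of no earlier bound that is uniform in size, degree and memory, and no earlier threshold result.

#### 1.2.2 Causality for time series

Directed information measures Granger-causal influence without a parametric model [8]. Estimation guarantees for multi-lag Bernoulli networks under weak-interaction conditions appear in [9, 10].

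Our upper bound uses Dobrushin's contraction argument [11], the Granger–Sims equivalence [12], and the passage from concentration to entropy bounds [13]. Its determinant step is in the spirit of the complex-analytic treatment of triangular truncation in [14]. Our examples use a multi-lag form of Peretto's stationary law [15] and a Curie–Weiss central limit theorem as in [16].

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. For a matrix series $M(z)=\sum_mM_mz^m$, we put $\|M\|^2=\sum_m\|M_m\|_F^2$. Shannon entropy is $\mathrm{Ent}$, and relative entropy is $\mathrm{KL}$.

## 2 Acyclic Approximation of Hawkes Networks

### 2.1 Set-up

We use the model of [1] without external covariates. Given the history $\mathcal F_{t-1}$, the bits $y_{i,t}$, $i\in[n]$, are independent with means
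$$p_{i,t}=g\Big(\nu_i+\sum_{j=1}^n\sum_{k=1}^\tau\alpha_{ijk}\,y_{j,t-k}\Big).\tag{1}$$

**Assumption 1.** The link $g:\mathbb R\to\mathbb R$ is nondecreasing and $C^2$, with $M_g=\sup g'<\infty$. For every binary history, the argument of $g$ in (1) lies in a compact interval $\mathcal U$ on which $g'\ge m_g>0$ and $\kappa\le g\le1-\kappa$, where $\kappa>0$.

This covers the linear and sigmoid links, and the exponential link of [1] once it is extended to negative arguments with bounded slope. The windows of length $\tau$ form a finite, irreducible, aperiodic Markov chain, and we work with its stationary law. The *interaction strength* is
$$\rho=\max_i\sum_ja_{ij},\qquad a_{ij}=M_g\sum_k|\alpha_{ijk}|.$$

### 2.2 The price of acyclicity

Let $\Psi'=g$. The risk of an affine function $F$ of the previous $\tau$ observations is
$$\mathcal R_i(F)=\mathbb E[\Psi(F)-y_{i,0}F].$$
Its gradient is the population vector field of the VI estimator in [1]. It is the cross-entropy for the sigmoid link, and half the squared error, up to a constant, for the linear link.

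For $S\ni i$, let $\mathcal R_i(S)$ be the minimum over all $F$ that use only nodes in $S$. The minimum exists because all windows have positive probability and $\Psi(u)-pu$ is coercive for $p\in g(\mathcal U)$. For an order $\pi$ of the nodes, define the gains
$$G_i(S)=\mathcal R_i(\{i\})-\mathcal R_i(S),\qquad G=\sum_iG_i([n]),\qquad G(\pi)=\sum_iG_i(\{j:j\preceq_\pi i\}).$$

**Definition 1.** If $G>0$, the *price of acyclicity* is $G/\max_\pi G(\pi)$.

Placing the node with the largest gain last shows that the price is at most $n$.

We also consider the nonparametric gain with unlimited memory, the directed information
$$\mathcal I_i(S)=\mathrm{Ent}(y_{i,0}\mid y_{i,<0})-\mathrm{Ent}(y_{i,0}\mid y_{S,<0}).$$

**Remark 1 (Acyclicity across lags).** We use one order for all lags, so that the Granger causal graph is acyclic. The penalty in [1] treats each lag separately, which is a weaker requirement. Theorem 1 therefore applies to both notions, and so does Theorem 3 with $\tau=1$. Theorem 2 concerns a common order.

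## 3 Dimension-Free Guarantee

Define the Katz centralities [17] by
$$w_j=1+\sum_{i\ne j}w_i\,a_{ij}.\tag{2}$$
For $\rho<1$ this system has a unique solution, and it is positive. Let $\pi^\star$ list the nodes by decreasing $w_j$, with ties broken arbitrarily, and let $\bar\pi^\star$ be its reverse.

**Theorem 1 (Bounded price).** Under Assumption 1, suppose $\rho\le\rho_0<1$. There is $c>0$, depending only on $g$, $\mathcal U$ and $\rho_0$, such that for all $n$ and $\tau$,
$$G(\pi^\star)+G(\bar\pi^\star)\ge c\,G.$$
The same holds with every $G_i(S)$ replaced by $\mathcal I_i(S)$.

The proof is in Appendix A. It shows that $\pi^\star$ cuts the inputs into two parts whose total variances are both $O(G)$.

**Remark 2 (Linear link).** For the linear link, which [1] selects for its clinical data, the range of (1) over binary histories has length $\sum_{j,k}|\alpha_{ijk}|$. Hence $\rho\le1-2\kappa$, and the price is bounded in terms of $\kappa$ alone.

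## 4 Lower Bounds

In this section $g$ is the sigmoid, so $M_g=1/4$.

**Theorem 2 (Sharp threshold).** For every $n\ge2$ and $\varepsilon>0$, the supremum of the price over all $\tau$ and all networks with $\mathcal U=[-3,3]$ and $\rho\le1+\varepsilon$ equals $n$.

**Theorem 3 (One lag).** For every even $n$ and every $\tau\ge1$, some network with nonzero weights only at lag one has price greater than $n/2$. Its weights and its interval $\mathcal U$ depend on $n$ and $\tau$.

Both results also hold when the fitted predictors are arbitrary functions of the permitted nodes' last $\tau$ values. The proofs are in Appendix B.

**Remark 3 (Mechanism).** In both constructions, self-excitation makes each node persistent, and mutual inhibition holds the total activity near a fixed level. The useful signal is the small deviation of that total. In Theorem 2, hiding one node hides almost all of it. The absolute gains are small, of order $1/\tau$ in Theorem 2.

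## 5 Conclusion

Below interaction strength one, some DAG with self-loops keeps a constant share of the predictive value of the interactions. Above it, for the sigmoid link, no acyclicity regularizer can guarantee more than the trivial share $1/n$ at the given memory depth, even with unlimited data. We have not determined the best constant in Theorem 1 or the behavior at $\rho=1$. Above the threshold, we also leave open purely exciting networks and predictors with unlimited memory.

## References

[1] S. Wei, Y. Xie, C. S. Josef, R. Kamaleswaran. Causal graph discovery from self and mutually exciting time series. arXiv:2106.02600.

[2] S. Wei, Y. Xie. Causal structural learning from time series: a convex optimization approach. arXiv:2301.11336.

[3] A. Juditsky, A. Nemirovski, L. Xie, Y. Xie. Convex parameter recovery for interacting marked processes. arXiv:2003.12935.

[4] P. Gillot, P. Parviainen. Learning large DAGs by combining continuous optimization and feedback arc set heuristics. arXiv:2107.00571.

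[5] B. Berger, P. Shor. Approximation algorithms for the maximum acyclic subgraph problem. *SODA*, 1990.

[6] V. Ziegler. Approximation algorithms for restricted Bayesian network structures. *Inform. Process. Lett.*, 2008.

[7] A. Das, D. Kempe. Submodular meets spectral. *ICML*, 2011.

[8] C. Quinn, N. Kiyavash, T. Coleman. Directed information graphs. arXiv:1204.2003.

[9] P. Pandit, M. Sahraee-Ardakan, A. Amini, S. Rangan, A. Fletcher. High-dimensional Bernoulli autoregressive process with long-range dependence. arXiv:1903.09631.

[10] G. Ost, P. Reynaud-Bouret. Sparse space-time models: concentration inequalities and Lasso. arXiv:1807.07615.

[11] R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 1970.

[12] G. Chamberlain. The general equivalence of Granger and Sims causality. *Econometrica*, 1982.

[13] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

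[14] I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[15] P. Peretto. Collective properties of neural networks: a statistical physics approach. *Biol. Cybern.*, 1984.

[16] R. Ellis, C. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete*, 1978.

[17] L. Katz. A new status index derived from sociometric analysis. *Psychometrika*, 1953.

## Appendix A: Proof of the Dimension-Free Guarantee

Rescale the argument of $g$ so that $M_g=1$. Constants $C$ depend only on $g,\mathcal U,\rho_0$. An omitted time index means time $0$.

Put $x_{i,t}=y_{i,t}-\mathbb Ey_{i,t}$ and $\xi_{i,t}=y_{i,t}-p_{i,t}$, and write
$$p_{i,t}=g(u_{i,t}+f_{i,t}),\qquad f_{i,t}=\sum_{j\ne i}\sum_k\alpha_{ijk}\,x_{j,t-k}.$$
The term $u_{i,t}$ depends only on the past of node $i$, and it lies in $\mathcal U$ by convexity. With $p^\circ_{i,t}=g(u_{i,t})$ and $\eta_{i,t}=p_{i,t}-p^\circ_{i,t}$, we have
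$$|\eta_i|\le|f_i|,\qquad \eta_if_i\ge m_gf_i^2.\tag{3}$$
Finally, let $\mathcal I_i=\mathcal I_i([n])$ and $\mathcal I=\sum_i\mathcal I_i$.

### A.1 Influence bounds

Order the *sites* $e=(i,t)$ by time, and within each time by any fixed order of the nodes. For a function $\phi$ of finitely many bits, define
$$\partial_e\phi=\phi|_{y_e=1}-\phi|_{y_e=0},\qquad \mathrm{Lip}(\phi)=\sum_e\sup|\partial_e\phi|.$$
Let $\psi_e$ be the conditional expectation of $\phi$ given the sites up to $e$. Let $\phi_t$ be the shift of $\phi$ by $t$ time steps.

**Lemma 1.**

(a) $\sum_e\sup|\partial_e\psi_e|\le\mathrm{Lip}(\phi)/(1-\rho_0)$.

(b) Let $\mathrm{Lip}(\phi)\le2$ and let $X=\sum_tb_t\phi_t$ be a finite sum. Then $\mathrm{Var}X\le C\|b\|_2^2$. Conditionally on any initial segment of sites, $\log\mathbb Ee^{X-\mathbb EX}\le C\|b\|_2^2$.

(c) If $\phi$ is a single bit, then $\sum_{e'<e}\sup|\partial_{e'}\partial_e\psi_e|\le C$.

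*Proof.* (a) Let $e^-$ be the site preceding $e$, and let $\ell_e=\sup|\partial_e\psi_e|$. Then
$$\psi_{e^-}=(1-p_e)\,\psi_e|_{y_e=0}+p_e\,\psi_e|_{y_e=1}.\tag{4}$$
Since $\mathrm{Lip}(p_e)\le\rho_0$, the discrete product rule gives $\mathrm{Lip}(\psi_{e^-})\le\mathrm{Lip}(\psi_e)-(1-\rho_0)\ell_e$. Sum over $e$.

(b) The Doob increment of $X$ at $(j,s)$ is $\xi_{j,s}$ times a predictable coefficient of modulus at most $\sum_t|b_t|\ell_{(j,s-t)}$. By Young's inequality these bounds have $\ell_2$ norm at most $\|b\|_2\sum_e\ell_e$. Apply orthogonality of the increments and Hoeffding's lemma.

(c) Let $D(\psi)$ be the sum of $\sup|\partial_{e'}\partial_{e''}\psi|$ over unordered pairs of distinct sites. Let $q_e=\sum_{e'<e}\sup|\partial_{e'}\partial_e\psi_e|$. Since $g''$ is bounded on $\mathcal U$, we have $D(p_e)\le C$. Applying the product rule twice to (4) gives
$$D(\psi_{e^-})\le D(\psi_e)-q_e+\rho_0q_e+C\ell_e.$$
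Sum over $e$, using $D(\phi)=0$ and (a). ∎

### A.2 Directed information controls the inputs

Let $\mathcal H_i$ be the closed span of the variables $Z\xi_{i,t}$, where $t\in\mathbb Z$ and $Z$ is bounded and $\mathcal F_{t-1}$-measurable. These spaces are shift-invariant, and conditional independence makes them mutually orthogonal. Let $P_i$ be the projection onto $\mathcal H_i$, and put
$$Q_iX=X-\mathbb EX-P_iX=\sum_s\big(\mathbb E[X\mid\mathcal F_s]-\mathbb E[X\mid\mathcal F_{s-1},y_{i,s}]\big).$$

**Proposition 1.** $\sum_i\|Q_ix_i\|^2+\sum_i\|f_i\|^2\le C\mathcal I$.

*Proof.* Let $\phi$ depend only on finitely many $y_{i,t}$ with $t\le0$, and let $\mathrm{Lip}(\phi)\le2$. We first show that
$$\|Q_i\phi\|^2\le C\mathcal I_i.\tag{5}$$
Put $\mathcal G=\sigma(\mathcal F_{-1},y_{i,0})$ and $d_t=\mathbb E[\phi_t\mid\mathcal F_0]-\mathbb E[\phi_t\mid\mathcal G]$. By stationarity, $\|Q_i\phi\|^2=\sum_{t\ge1}\mathbb Ed_t^2$.

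Let $\mathrm{KL}_m$ be the relative entropy of the law of $(y_{i,1},\dots,y_{i,m})$ given $\mathcal F_0$ with respect to its law given $\mathcal G$. Use Lemma 1(b) with node $i$ listed first. The variational formula for relative entropy gives, for every history and every $b$,
$$\sum_{t=1}^mb_td_t\le\mathrm{KL}_m+C\|b\|_2^2.$$
Optimizing over $b$ yields $\sum_{t=1}^md_t^2\le4C\,\mathrm{KL}_m$.

Let $E_k=\mathrm{Ent}(y_{i,0}\mid\mathcal F_{-k-1},y_{i,<0})$. The chain rule and stationarity give
$$\mathbb E\,\mathrm{KL}_m=\sum_{t=1}^m(E_t-E_{t-1})=E_m-E_0\le\mathcal I_i.$$
This proves (5).

Apply (5) to $y_i$ and to $y_i-p_i^\circ=\xi_i+\eta_i$. Since $Q_i\xi_i=0$, both $\|Q_ix_i\|^2$ and $\|Q_i\eta_i\|^2$ are at most $C\mathcal I_i$. Since $f_i$ is centered, (3) gives
$$m_g\|f_i\|^2\le\langle Q_i\eta_i,f_i\rangle+\langle\eta_i,P_if_i\rangle\le\|f_i\|\big(\|Q_i\eta_i\|+\|P_if_i\|\big).$$
Finally, $\|P_if_i\|\le\sum_{j\ne i}a_{ij}\|P_ix_j\|$, so
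$$\sum_i\|P_if_i\|^2\le\sum_j\sum_{i\ne j}\|P_ix_j\|^2\le\sum_j\|Q_jx_j\|^2\le C\mathcal I.\qquad∎$$

### A.3 A causal response matrix

Let $A(z)$ have entries $\sum_k\alpha_{ijk}z^k$ for $i\ne j$, and zero diagonal.

**Proposition 2.** There is a matrix function $H$, analytic near the closed unit disc, such that $H(0)=I_n$ and $\|H-I_n\|^2+\|AH\|^2\le C\mathcal I$.

The matrix $H$ records the effect of changing a bit as seen by the other nodes, while its own node remembers the old value.

*Proof.* **Construction.** Fix a site $(j,s)$, and let $\oplus$ denote evaluation with the bit $y_{j,s}$ flipped. Put
$$\lambda_t=p_{j,t}^{y_{j,t}}(1-p_{j,t})^{1-y_{j,t}},\qquad \Lambda=\prod_{t=s}^{s+\tau}\frac{\lambda_t^\oplus}{\lambda_t},\qquad\sigma_{j,s}=(2y_{j,s}-1)(1+\Lambda).$$
Each factor of $\Lambda$ has conditional mean one. For $t>s$ the factor is $1+Z_t\xi_{j,t}$, where $Z_t$ is predictable and $|Z_t|\le C|\alpha_{jj,t-s}|$. All partial products are therefore at most $C$, and
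$$\sigma_{j,s}=\frac{\xi_{j,s}}{p_{j,s}(1-p_{j,s})}+\sum_{k=1}^\tau Z'_{s,k}\,\xi_{j,s+k},\qquad |Z'_{s,k}|\le C|\alpha_{jjk}|,\tag{6}$$
with predictable coefficients. Thus $\sigma_{j,s}\in\mathcal H_j$. Young's inequality gives $\|\sum b_{js}\sigma_{j,s}\|^2\le C\sum b_{js}^2$, and by duality
$$\sum_{j,s}\langle X,\sigma_{j,s}\rangle^2\le C\|X\|^2\quad\text{for all }X\in L^2.\tag{7}$$

Define $(H_m)_{ij}=\langle x_{i,m},\sigma_{j,0}\rangle$. By (6), $H_m=0$ for $m<0$ and $H_0=I_n$. The coefficients decay exponentially because the chain is finite, irreducible and aperiodic.

The coefficients of $AH$ are $\langle f_{i,m},\sigma_{j,0}\rangle$. The off-diagonal coefficients of $H$ are $\langle Q_ix_{i,m},\sigma_{j,0}\rangle$. By stationarity, (7) and Proposition 1, both families have sum of squares at most $C\mathcal I$.

**The diagonal.** It remains to show that $\sum_{m\ge1}(H_m)_{jj}^2\le C\|f_j\|^2$. Fix $j$ and drop it from the notation. Let $\oplus$ and $\Lambda$ refer to time $0$, and put $\chi=2y_0-1$.

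Consider the one-node network with firing probabilities $p_t^\circ$. Let $\psi_s$ be its conditional expectation of $y_m$ given $y_{\le s}$, and let $c_{m,s}=\partial_s\psi_s$. For every binary sequence, (4) gives
$$y_m=\psi_0+\sum_{s=1}^mc_{m,s}(y_s-p_s^\circ).\tag{8}$$
By Lemma 1(a), Lemma 1(c) and shift invariance,
$$|c_{m,s}|\le\ell_{m-s}\ \text{ with }\ \sum_k\ell_k\le C,\qquad\sum_{1\le s\le m}\sup|c_{m,s}^\oplus-c_{m,s}|\le C,\tag{9}$$
where the last sum runs over both $s$ and $m$.

Compute $\mathbb E[\chi y_m]$ from (8), and $\mathbb E[\chi\Lambda y_m]$ from the flipped version of (8). Under the probability measure $\Lambda\,d\mathbb P$, the variables $y_s-p_s^\oplus$, $s\ge1$, are martingale differences. Summing over the two values of $y_0$ shows that $\mathbb E[\chi\Lambda\psi_0^\oplus]=-\mathbb E[\chi\psi_0]$. Adding the two expectations therefore gives
$$(H_m)_{jj}=\sum_{s=1}^m\langle\sigma_0,c_{m,s}\eta_s\rangle+\sum_{s=1}^m\mathbb E\big[\chi\Lambda\,(c_{m,s}^\oplus\eta_s^\oplus-c_{m,s}\eta_s)\big].$$

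In the first sum put $k=m-s$. By Minkowski's inequality, stationarity and (7), its $\ell_2$ norm in $m$ is at most
$$\sum_{k\ge0}\Big(\sum_s\langle\sigma_{-s},c_{k,0}\eta_0\rangle^2\Big)^{1/2}\le C\sum_k\ell_k\|\eta_0\|\le C\|f_j\|.$$
For the second sum, $|\eta_s^\oplus|\le|f_s|$, and the bound on $g''$ gives $|\eta_s^\oplus-\eta_s|\le C|\alpha_{jjs}||f_s|$, with $\alpha_{jjs}=0$ for $s>\tau$. By (9) and $\Lambda\le C$, its $\ell_1$ norm in $m$ is at most $C\|f_j\|$. Proposition 1 completes the proof. ∎

### A.4 Triangular truncation

Let $L(z)$ keep the entries $(i,j)$ of $A(z)$ for which $j$ comes after $i$ in $\pi^\star$.

**Proposition 3.** If $H$ is analytic near the closed unit disc and $H(0)=I_n$, then
$$\|L\|^2\le4\|H-I_n\|^2+8\|AH\|^2.$$

*Proof.* If $i$ precedes $j$, then $w_i\ge w_j$. Hence (2) gives
$$\sum_{i\prec j}a_{ij}\le\frac1{w_j}\sum_{i\ne j}w_ia_{ij}\le1.\tag{10}$$
On $|z|=1$, the absolute row and column sums of $L$ are thus at most one, and so is its operator norm. The absolute row sums of $L^*A$ are at most $\rho_0$.

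Write $\int$ for the average over $|z|=1$. The function
$$\varphi(\zeta)=\int\mathrm{tr}\log(I_n+\zeta L^*A)$$
is analytic for $|\zeta|<1/\rho_0$. It satisfies $\varphi(0)=0$ and $\varphi'(0)=\int\mathrm{tr}(L^*A)=\|L\|^2$.

Put $K=H-I_n$ and $N=AH$, so that
$$(I_n+\zeta L^*A)H=I_n+K+\zeta L^*N.$$
Applying $\log v\le v-1$ to squared singular values gives Carleman's inequality,
$$\log|\det(I_n+X)|\le\mathrm{Re}\,\mathrm{tr}X+\tfrac12\|X\|_F^2.$$
Moreover $\int\mathrm{tr}K=0$, and Jensen's formula gives $\int\log|\det H|\ge0$. Therefore, for $|\zeta|=1$,
$$\mathrm{Re}\,\varphi(\zeta)\le B:=\|L\|\|N\|+\|K\|^2+\|N\|^2.$$

On this circle $B-\mathrm{Re}\,\varphi$ is nonnegative, has mean $B$, and has first Fourier coefficient $-\varphi'(0)/2$. Thus $\|L\|^2\le2B$. The claim follows from $2\|L\|\|N\|\le\frac12\|L\|^2+2\|N\|^2$. ∎

### A.5 Proof of Theorem 1

Write $f_i=f_i^++f_i^-$, where $f_i^+$ uses the nodes before $i$ in $\pi^\star$ and $f_i^-$ uses those after it.

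In $f_i^-$, substitute $x_j=P_jx_j+Q_jx_j$. The terms involving $P_j$ are orthogonal across $j$. By Lemma 1(b), their squared norms sum, over $i$ and $j$, to at most $C\|L\|^2$. By Cauchy–Schwarz and (10), the terms involving $Q_j$ contribute at most
$$\sum_i\Big(\sum_{j\succ i}a_{ij}\|Q_jx_j\|\Big)^2\le\sum_j\|Q_jx_j\|^2.$$
Propositions 1–3 and $f_i^+=f_i-f_i^-$ now give
$$\sum_i\big(\|f_i^+\|^2+\|f_i^-\|^2\big)\le C\mathcal I.\tag{11}$$

Let $F_i$ attain $\mathcal R_i(\{i\})$, and put $r_i=p_i-g(F_i)$. This residual is orthogonal to the constants and to node $i$'s own window. The true predictor $u_i+f_i$ attains $\mathcal R_i([n])$. Since $\Psi$ is convex with a 1-Lipschitz derivative,
$$\tfrac12\|r_i\|^2\le G_i([n])\le\langle r_i,u_i+f_i-F_i\rangle=\langle r_i,f_i\rangle.$$
Clip $g(F_i)$ to $[\kappa,1-\kappa]$ and bound relative entropy by $\chi^2$-divergence. This gives $\mathcal I_i\le\|r_i\|^2/(\kappa(1-\kappa))$, and hence $\mathcal I\le CG$.

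For $t>0$, the predictor $F_i+tf_i^+$ is allowed under $\pi^\star$, and $F_i+tf_i^-$ is allowed under $\bar\pi^\star$. Their gains are at least $t\langle r_i,f_i^\pm\rangle-\frac{t^2}2\|f_i^\pm\|^2$. Summing and using (11),
$$G(\pi^\star)+G(\bar\pi^\star)\ge tG-Ct^2G.$$
Taking $t=1/(2C)$ proves the first statement.

For directed information, take $r_i=p_i-\mathbb E[p_i\mid y_{i,<0}]$ instead. If $Z$ is a function of $y_{S,<0}$, Pinsker's inequality gives
$$\mathcal I_i(S)\ge2\|\mathbb E[r_i\mid y_{S,<0}]\|^2\ge t\langle r_i,Z\rangle-\tfrac{t^2}8\|Z\|^2.$$
Given $y_{i,<0}$, the variable $p_i$ is a nondecreasing 1-Lipschitz function of $f_i$. Hence $\langle r_i,f_i\rangle\ge\|r_i\|^2\ge\kappa(1-\kappa)\mathcal I_i$. Take $Z=f_i^\pm$ and conclude from (11) as before. ∎

## Appendix B: Proofs of the Lower Bounds

Use spin vectors $s_t=2y_t-\mathbf 1$. For a symmetric matrix $W$, let
$$\mathbb P(s_t\mid\mathcal F_{t-1})\propto\exp(s_t^\top h),\qquad h=\frac1\tau W\sum_{k=1}^\tau s_{t-k}.\tag{12}$$
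This is the sigmoid network with logits $2h_i$ and weights $\alpha_{ijk}=4W_{ij}/\tau$. It has $\rho=\max_i\sum_j|W_{ij}|$ and $|2h_i|\le2\rho$.

**Proposition 4.** The stationary law of a window $(s_1,\dots,s_\tau)$ is proportional to
$$\exp\Big(\frac1\tau\sum_{k<l}s_k^\top Ws_l\Big)\prod_i\cosh h_i,\qquad h=\frac1\tau W\sum_{k=1}^\tau s_k.$$

*Proof.* Consider the law on $\tau+1$ spin vectors proportional to $\exp(\tau^{-1}\sum_{k<l}s_k^\top Ws_l)$. The conditional law of the last vector is (12). By exchangeability, the first $\tau$ vectors and the last $\tau$ have the same marginal, which is therefore stationary. Summing out one vector gives the formula. ∎

### B.1 Proof of Theorem 2

Take $W=(1-\delta)I_n-\beta\mathbf 1\mathbf 1^\top$, with $0<\delta<1$ and $0<n\beta\le\min(\varepsilon,1/2)$. Then $\rho\le1+n\beta$, and the logits lie in $[-3,3]$. Fix $n,\delta,\beta$ and let $\tau\to\infty$.

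**Gaussian limit.** Put $Z_\tau=\tau^{-1/2}\sum_{k=1}^\tau s_k$, and let $\mathbb E_0$ denote expectation under uniform spins. By Proposition 4, the stationary density with respect to uniform spins is
$$D_\tau\propto\exp\big(\tfrac12Z_\tau^\top WZ_\tau\big)\cdot\exp\Big(-\frac1{2\tau}\sum_ks_k^\top Ws_k\Big)\cdot\prod_i\cosh h_i.$$
The last two factors are bounded and converge in probability to positive constants. We have $W\preceq(1-\delta)I_n$, and $\mathbb E_0e^{\lambda|Z_\tau|^2/2}\le(1-\lambda)^{-n/2}$ for $0\le\lambda<1$. So the first factor times any polynomial in $Z_\tau$ is uniformly integrable. By the central limit theorem, the stationary law of $Z_\tau$ converges, with all moments, to that of $Z\sim N(0,(I_n-W)^{-1})$.

Let $S\ni i$ omit $k$ nodes. Given $Z_S$, the omitted coordinates have precision matrix $\delta I_k+\beta\mathbf 1\mathbf 1^\top$. Hence
$$V_k:=\mathrm{Var}\big((WZ)_i\mid Z_S\big)=\frac{\beta^2k}{\delta+k\beta}.$$
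We claim that the least excess cross-entropy attainable from the window of $S$ is $(V_k+o(1))/(2\tau)$, both for affine logits and for arbitrary predictors.

**Upper bound on the excess.** Evaluate the linear map $z\mapsto\mathbb E[(WZ)_i\mid Z_S=z]$ at $(Z_\tau)_S$, and divide by $\sqrt\tau$ to obtain a field $h_i'$. Since $(\log\cosh)''\le1$, its excess cross-entropy is at most
$$\tfrac12\mathbb E(h_i-h_i')^2=\frac{V_k+o(1)}{2\tau}.$$

**Lower bound on the excess.** By Pinsker's inequality, the excess of any predictor is at least $\frac12\mathbb E\,\mathrm{Var}(\tanh h_i\mid\text{window of }S)$. This equals
$$\frac1{2\tau}\mathbb E_0\Big[m_2-\frac{m_1^2}{m_0}\Big],\qquad m_r=\mathbb E_0\big[D_\tau(\sqrt\tau\tanh h_i)^r\mid\text{window of }S\big].$$
Up to an error tending to zero in $L^1$, the integrand defining $m_r$ is $e^{Z_\tau^\top WZ_\tau/2}(WZ_\tau)_i^r$ times the limiting normalizing constant.

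Under uniform spins, the omitted coordinates of $Z_\tau$ are independent of the window of $S$. By the central limit theorem and uniform integrability, the average over them converges to the Gaussian average, locally uniformly in $(Z_\tau)_S$. Thus $(m_0,m_1,m_2)$ converges in law to its Gaussian counterpart, whose first entry is positive. Fatou's lemma gives $\liminf\mathbb E_0[m_2-m_1^2/m_0]\ge V_k$, proving the claim.

**The price.** In any order, the numbers of omitted nodes are $0,1,\dots,n-1$. The price therefore converges to
$$\frac{nV_{n-1}}{\sum_{k=0}^{n-1}(V_{n-1}-V_k)}.$$
We have $V_0=0$, while $V_k\to\beta$ as $\delta\to0$ for every $k\ge1$. So this ratio tends to $n$, matching the trivial upper bound. ∎

### B.2 Proof of Theorem 3

Use (12) with one lag and fields $h_i=Ms_i-\beta m_i$, where $m_i=\sum_{j\ne i}s_j$. The fitted predictors may use $\tau$ lags.

**Rare flips.** Fix $n,\tau$ and $\beta>0$, and let $\gamma=e^{-2M}\to0$. Node $i$ flips with probability $\gamma r_i(1+O(\gamma))$, where $r_i=e^{2\beta s_im_i}$. By Proposition 4, the stationary law of one state tends to
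$$\mu(s)\propto e^{-\beta\Sigma^2},\qquad\Sigma=\sum_js_j.$$
A window of length $\tau$ is constant with probability tending to one.

Let $\bar r=\mathbb E_\mu r_i$, which does not depend on $i$. By spin symmetry it also equals $\mathbb E_\mu[r_i\mid s_i]$. Put $\tilde\mu=r_i\mu/\bar r$, so that $\tilde\mu(s)\propto e^{-\beta m_i^2}$.

Let $\tilde G_i(S)$ be the gain of the best arbitrary predictor from the window of $S$ over the best predictor from $s_{i,-1}$ alone. Uniformly for $a,b$ in compact subsets of $(0,\infty)$,
$$\mathrm{KL}\big(\mathrm{Ber}(\gamma a)\,\|\,\mathrm{Ber}(\gamma b)\big)=\gamma\big(a\log(a/b)-a+b\big)+O(\gamma^2).$$
It follows that
$$\frac{\tilde G_i(S)}\gamma\to\mathbb E_\mu\Big[r_i\log\frac{\mathbb E_\mu[r_i\mid s_S]}{\bar r}\Big]=\bar r\,\mathrm{KL}(\tilde\mu_S\|\mu_S).\tag{13}$$
The limit vanishes for $S=\{i\}$. Every predictor based on one bit has an affine logit. Hence, for affine and for arbitrary predictors alike,
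$$G_i(S)\le\tilde G_i(S),\qquad G_i([n])=\tilde G_i([n])-o(\gamma).$$

**Strong inhibition.** Now let $\beta\to\infty$. Since $n$ is even, $\tilde\mu$ tends to the uniform law on $\{m_i=\pm1\}$. Also, $-\beta^{-1}\log\mu_S(s_S)$ tends to the minimum of $\Sigma^2$ over all completions of $s_S$.

Under the limit of $\tilde\mu$, the sum $\Sigma$ equals $0$ or $2s_i$, each with probability $1/2$. In the first case the minimum is $0$. In the second it is $4$ if every omitted spin equals $-s_i$, and $0$ otherwise. The entropy of $\tilde\mu_S$ is bounded, so if $S$ omits $k$ nodes,
$$\frac{\mathrm{KL}(\tilde\mu_S\|\mu_S)}\beta\to2q_k,\qquad q_k=\binom{n/2-1}{k}\Big/\binom{n-1}{k}\le2^{-k}.$$

Here $q_0=1$ and $\sum_{k=0}^{n-1}q_k<2$. By (13), choosing first $\beta$ large and then $M$ large makes the price exceed any given number below $n/\sum_kq_k$. In particular it can be made greater than $n/2$. ∎
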